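# The Price of Not Knowing How Data and Privacy Demands Are Correlated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under heterogeneous differential privacy, the best way to estimate an empirical mean depends on how the data are correlated with the privacy demands. Chaudhuri and Courtade give one estimator for arbitrary correlation and another for randomly permuted data. We ask how much a server loses if it does not know which situation it is in. We connect the two settings by a scale of correlation levels, measured by mutual information, and determine the worst-case loss for $n$ users.

Under mean-squared error, the loss is a factor $(\frac12+o(1))\log^2 n$, and the two extreme settings alone force it. Under PAC error with fixed failure probability $\beta$, the two extremes can be served together within a constant factor, but the whole scale costs $(1+o(1))\log\log n/\log(1/\beta)$. Estimators with fixed weights lose a power of $n$. Our upper bounds come from one family of algorithms. For every vector of demands, this family matches any private mechanism at all correlation levels at once, up to a constant factor and an additive $O(1/n)$.

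## 1 Introduction

When users choose their own privacy levels, a server can reduce its noise by giving less weight to the most private users. This works well if those users resemble everyone else. If their salaries, say, are the reason they want privacy, it biases the estimate.

Chaudhuri and Courtade [1] model these cases by a *weakly-correlated* and a *correlated* setting, and they choose different weights for each. A server that follows them must first decide which setting applies. However, the evidence for that decision lies in the data of the users who reveal the least. The authors of [1] also propose a heuristic, HPM-A, which needs no such decision and does well in their experiments. We study the corresponding minimax question: **can one mechanism be optimal whatever the correlation, and if not, how close can it come?**

### 1.1 Our Contribution and Problem Description

We assign each random dataset a correlation level $\Gamma\in[0,\infty]$, so that $\Gamma=0$ and $\Gamma=\infty$ give the two settings of [1]. The *price of agnosticism* is the best factor within which one mechanism can match the minimax rates at several levels.

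Our main result determines the worst-case price, including its leading constant (Theorem 6). Fixed weights pay order $n^{1/4}$ in PAC or root-mean-squared error (Theorem 7), so the weights must depend on the data. Our algorithm HPM-S chooses them privately. For each fixed vector of demands, it also attains every feasible trade-off between the levels, up to constants (Theorem 8). The orders of the price extend to frequency estimation with a fixed number of bins (Corollary 9).

*Organization:* Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 works through examples. Section 5 states the results, and Sections 6 and 7 discuss them. Proofs are in the appendices.

### 1.2 Related Work

Weighted estimators with capped weights were developed for i.i.d. data in [3, 4]. Recent work compares them with thresholding [5] and treats Gaussian data [6]. These papers take the data to be independent of the demands. The minimax results of [1] treat its two settings separately. The follow-up [2] changes the privacy definition to protect the demands as well. We know of no earlier bounds on the cost of adapting to the correlation.

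Without privacy, hedging between a precise estimator and a robust one is a classical problem [7, 8]. Our multiscale comparison follows Lepski [9], and our mean-squared lower bound is a constrained-risk argument in the manner of Brown and Low [10]. Under homogeneous privacy, Cai, Chakraborty and Vuursteen [11] find logarithmic costs of adapting to smoothness. Dong and Yi [12] find an iterated-logarithmic cost of adapting to the range of the data. Both results hold up to constants and concern other parameters. Our problem is absent under homogeneous privacy, where the order of the data is irrelevant.

We borrow several tools:

- the sparse vector technique, with its saving for monotone queries [13] and with exponential noise [14];
- the control of bias by mutual information [15];
- lower bounds by coupling [16].

Proposition 11 is a heterogeneous counterpart of the high-privacy optimality of Laplace noise [17].

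## 2 Problem Definition

### 2.1 Notation

We write $\Delta_n$ for the probability simplex, $u=\mathbf 1/n$ for the uniform weights, and $\mu(x)=\langle u,x\rangle$. Division of vectors is entrywise, logarithms are natural, and $n\ge3$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The constants hidden by $\lesssim$ and $\simeq$ are universal, except that they may depend on $\beta$ for PAC error. The letter $C$ denotes constants that may also depend on the parameter $\gamma$ introduced below.

### 2.2 Problem Definition

The demands $\epsilon\in(0,\infty)^n$ are public and otherwise arbitrary.

**Definition 1 (Heterogeneous Differential Privacy).** Let $d(x,x')=\sum_i\epsilon_i\mathbb I\{x_i\ne x_i'\}$. A randomized map $M:[0,1]^n\to[0,1]$ is $\epsilon$-DP if, for all $x,x'$ and all measurable $S$,
$$\mathbb P\{M(x)\in S\}\le e^{d(x,x')}\,\mathbb P\{M(x')\in S\}.$$

By group privacy, this is equivalent to the definition in [1].

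**Definition 2 (Correlation Levels and Minimax Rates).** For $\Gamma\in[0,\infty]$, let $\mathcal P_\Gamma$ be the set of laws $P$ on $[0,1]^n$ such that $\mathrm{KL}(P\|Q)\le\Gamma$ for some exchangeable $Q$. The error $\mathcal R_\Gamma(M)$ is measured in one of two ways.

(A) **Root-mean-squared error (RMSE):**
$$\mathcal R_\Gamma(M)=\sup_{P\in\mathcal P_\Gamma}\big(\mathbb E_{X\sim P}|M(X)-\mu(X)|^2\big)^{1/2}.$$

(B) **PAC error**, for a fixed $\beta\in(0,1)$: $\mathcal R_\Gamma(M)$ is the least $\alpha$ such that $\mathbb P_{X\sim P}\{|M(X)-\mu(X)|>\alpha\}\le\beta$ for all $P\in\mathcal P_\Gamma$.

The minimax rate $\mathcal R^*_\Gamma$ is the infimum of $\mathcal R_\Gamma(M)$ over $\epsilon$-DP mechanisms.

A statement that names no metric applies to both. We write $c_*$ for the error of a standard Laplace variable. Thus $c_*=\sqrt2$ for RMSE and $c_*=\log(1/\beta)$ for PAC error.

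**Definition 3 (Price of Agnosticism).** For $m\in\{2,3,\dots,\infty\}$, let
$$\Pi_n(m)=\sup_{\epsilon}\ \sup_{G\subseteq[0,\infty],\,|G|\le m}\ \inf_{M\ \epsilon\text{-DP}}\ \sup_{\Gamma\in G}\ \frac{\mathcal R_\Gamma(M)}{\mathcal R^*_\Gamma+1/n}.$$
When $m=\infty$, the set $G$ is unrestricted.

The term $1/n$ discounts errors smaller than one user's contribution. The optimality results of [1] set these aside too.

### 2.3 Modeling Choice & Motivation

An exchangeable law is a mixture of uniformly permuted datasets. Hence $\mathcal R_0^*$ is exactly the weakly-correlated rate of [1], and $\mathcal R^*_\infty$ is exactly the correlated rate, after taking square roots for mean-squared error.

To interpret the levels in between, list the users in a uniformly random order $\sigma$, and let $\bar P$ be the law of $X_\sigma$. For exchangeable $Q$,
$$\mathrm{KL}(P\|Q)=I(\sigma;X_\sigma)+\mathrm{KL}(\bar P\|Q).$$
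When the demands are distinct, $P\in\mathcal P_\Gamma$ therefore says that the column of data and the column of demands share at most $\Gamma$ nats. For example, an adversary who picks the worst of $e^\Gamma$ random shuffles stays in $\mathcal P_\Gamma$.

## 3 Algorithm Description

For $w\in\Delta_n$, the mechanism HPM of [1] returns $\langle w,x\rangle+\|w/\epsilon\|_\infty N$ clipped to $[0,1]$, where $N$ is standard Laplace. Its noise scale is at least $\eta_0:=1/\|\epsilon\|_1$. For $\eta\ge\eta_0$, define the capped weights $w^\eta$ by
$$w^\eta_i=\eta\epsilon_i\wedge\lambda,$$
where $\lambda=\lambda(\eta)$ is the least number for which they sum to one.

HPM-S starts at a large noise scale and moves to smaller ones. It stops when a further step would shift the weighted mean too much. The parameter $\pi_j$ controls how readily it stops near scale $j$.

**Algorithm 1: HPM with a Scan (HPM-S)**

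*Input:* $x\in[0,1]^n$, $\gamma\in(0,1/8]$, and a nonzero, finitely supported sequence $\pi_0,\pi_1,\ldots\in[0,1]$.

1. Let $\kappa=1-3\gamma$ and $J=\max\{j:\pi_j>0\}$. Let $q$ be the least integer with $(1+\gamma)^{-q}\le\gamma$. For $l\ge0$, set
$$\eta_l=(1+\gamma)^l\eta_0,\qquad f_l=\langle w^{\eta_l},x\rangle,\qquad L_l=\min_j\{\kappa^{-1}\log(1/\pi_j)+|l-j|\}.$$
2. For $\xi=\pm1$, draw exponential variables $Z^\xi$ of rate $\gamma$ and $N_l^\xi$ of rate $\kappa$. Draw a standard Laplace variable $N$. All draws are independent.
3. For $l=J,J-1,\dots,q$, and for each $\xi=\pm1$ in turn, test $(l,\xi)$ *fires* if
$$D_l^\xi+N_l^\xi>L_l+Z^\xi,\qquad\text{where }D_l^\xi=\max_{q\le r<2q,\ r\le l}\frac{\xi(f_l-f_{l-r})}{\eta_l}.$$
Let $\hat l$ be the index $l$ of the first test that fires, or $0$ if none does.
4. Return $\operatorname{median}(f_{\hat l},f_{\hat l+q},f_{\hat l+2q})+\eta_{\hat l+2q}N/\gamma$, clipped to $[0,1]$.

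**Lemma 4 (Privacy Guarantee).** HPM-S is $\epsilon$-DP.

The design is aimed at the leading constant. A fine grid avoids a loss from rounding the noise scale. Comparing only scales at least $q$ steps apart makes the tests almost monotone in each datapoint, which saves a factor of two in privacy. This leaves a short window of scales untested, and the median removes its effect.

## 4 Representative Examples

Let half of the users demand $n^{-3/4}$ and the rest demand $1$. The table gives error bounds up to constants. The last two rows follow from Appendix E with $G=\{0,\infty\}$.

| Algorithm | Weakly-correlated | Correlated |
|---|---|---|
| HPM, uniform weights | $n^{-1/4}$ | $n^{-1/4}$ |
| HPM, private half dropped | $n^{-1/2}$ | $1$ |
| HPM-S, PAC error | $n^{-1/2}$ | $n^{-1/4}$ |
| HPM-S, RMSE | $n^{-1/2}$ | $n^{-1/4}\log n$ |

The heuristic HPM-A uses $w_i\propto1-e^{-\epsilon_i}$. If half of the users demand $1/2$ and half demand $1$, it gives the first half a total weight below $0.39$. Its correlated error is then of order $1$, while uniform weights give $O(1/n)$.

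## 5 Performance Analysis

For $w\in\Delta_n$ and $K\ge1$, let
$$B_\Gamma(w)=\|w-u\|_1\wedge\sqrt{1+\Gamma}\,\|w-u\|_2,\qquad \theta_K(\Gamma)=\min_{w\in\Delta_n}\Big(\Big\|\frac w\epsilon\Big\|_\infty\vee\frac{B_\Gamma(w)}K\Big).$$
Here $B_\infty(w)=\|w-u\|_1$. We abbreviate $B_\Gamma(w^\eta)$ to $B_\Gamma(\eta)$. The first theorem identifies the benchmark.

**Theorem 5 (Known Correlation).** For all $\epsilon$ and $\Gamma$,
$$\mathcal R_\Gamma^*+1/n\simeq(\theta_1(\Gamma)\wedge1)+1/n.$$

### 5.1 The Worst-Case Price

**Theorem 6 (Price of Agnosticism).**

(A) **RMSE.** Uniformly over $m\ge2$, as $n\to\infty$,
$$\Pi_n(m)=\Big(\frac1{\sqrt2}+o(1)\Big)\log n.$$
The lower bound holds already for $G=\{0,\infty\}$.

(B) **PAC error.** For all $m$ and $n$, we have $\Pi_n(m)\lesssim1+\log(m\wedge\log n)$. As $m\wedge n\to\infty$,
$$\Pi_n(m)=(1+o(1))\,\frac{\log(m\wedge\log n)}{\log(1/\beta)}.$$

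HPM-S attains the upper bounds. The lower bounds use only binary data and demands at most $1$.

**Theorem 7 (Price of Fixed Weights).** Restrict $M$ in Definition 3 to HPM with weights that do not depend on the data. Then the price is $\simeq n^{1/4}$ for all $m\ge2$ and all large $n$.

The following table summarizes the two theorems.

| Levels served | Metric | Fixed weights | Best mechanism |
|---|---|---|---|
| Any two | PAC | $\Theta(n^{1/4})$ | $O(1)$ |
| All | PAC | $\Theta(n^{1/4})$ | $\sim\log\log n/\log(1/\beta)$ |
| Two or all | MSE | $\Theta(\sqrt n)$ | $\sim\frac12\log^2n$ |

### 5.2 Optimality for Every Vector of Demands

A server may face easier demands than the worst case, or care more about some levels than others. HPM-S covers these situations as well.

**Theorem 8 (Complete Class).** Fix $\gamma=1/8$. For every $\epsilon$ and every $\epsilon$-DP mechanism $M$, there is a choice of $\pi$ such that
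$$\mathcal R_\Gamma(\text{HPM-S})\lesssim\mathcal R_\Gamma(M)+1/n\qquad\text{for all }\Gamma\in[0,\infty].$$

## 6 Extended Discussion

*Why the metrics differ:* To cope with a hidden shift of size $t$ among the private users, a mechanism must sometimes report that shift on uncorrelated data. Under PAC error, the probabilities $p$ of these false alarms must have a bounded sum, so the number of scales matters. Under mean-squared error, the sum of $pt^2$ must be small, so a single coarse scale is already expensive.

*Frequency estimation:* Definitions 1–3 apply equally to data in $[k]^n$, with $\mu$ the vector of frequencies and the error measured in $\ell_\infty$.

**Corollary 9.** For frequency estimation with $k\ge2$ bins, Theorem 6 holds up to factors depending only on $k$ and $\beta$.

## 7 Future Work

Our results treat $\beta$ and $k$ as fixed. We do not determine the price when they vary with $n$, or its leading constant for frequency estimation with $k\ge3$. The same question can also be asked when the demands themselves must be protected, as in [2].

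## A Upper and Lower Bounds

The theorems rest on two propositions.

**Proposition 10 (Upper Bound).** Let $\Lambda=(\sum_l\pi_l\eta_l^2)^{1/2}$ for RMSE. For PAC error, let $\Lambda=0$ and assume $\sum_l\pi_l\le\beta/40$. Then, for every $\Gamma$ and every $j$ with $\pi_j>0$,
$$\mathcal R_\Gamma(\text{HPM-S})\le\frac{\eta_j\log(1/\pi_j)}{1-4\gamma}+C\big(\eta_j+B_\Gamma(\eta_j)+\Lambda\big).$$

**Proposition 11 (Lower Bound).** For each $\gamma\in(0,1)$ there are $K,A\ge1$, depending only on $\gamma$ and, for PAC error, on $\beta$, with the following property. If $\theta_K(\Gamma)\wedge A^{-1}\ge A/n$, then
$$\mathcal R^*_\Gamma\ge(1-\gamma)\,c_*\,\big(\theta_K(\Gamma)\wedge A^{-1}\big).$$
This holds even if the data are restricted to be binary.

## B Proof of Lemma 4

Let $x$ and $x'$ differ only in coordinate $i$. Since $0\le w_i^\eta\le\eta\epsilon_i$, for $r\ge q$ we have
$$\big(w_i^{\eta_l}-w_i^{\eta_{l-r}}\big)/\eta_l\in[-\gamma\epsilon_i,\ \epsilon_i].$$
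Set $c_\xi=\epsilon_i$ if $\xi$ is the sign of $x_i'-x_i$, and $c_\xi=\gamma\epsilon_i$ otherwise. Then, for all $l$,
$$c_\xi-(1+\gamma)\epsilon_i\le D_l^\xi(x')-D_l^\xi(x)\le c_\xi.$$

Take any noise values for which $(l,\xi)$ is the first test to fire on $x$. Add $c_{\pm1}$ to $Z^{\pm1}$, and add $(1+\gamma)\epsilon_i$ to $N_l^\xi$. With this noise and input $x'$, no earlier test fires and $(l,\xi)$ does fire. The shifts are nonnegative, so they multiply the noise density by
$$e^{-(1+\gamma)(\gamma+\kappa)\epsilon_i}\ge e^{-(1-\gamma)\epsilon_i}.$$
For the outcome in which no test fires, shift only $Z^{\pm1}$. Hence $\hat l$ is $(1-\gamma)\epsilon$-DP.

For fixed $\hat l$, the median changes by at most $\eta_{\hat l+2q}\epsilon_i$. Step 4 is therefore $\gamma\epsilon$-DP, and composition completes the proof. ∎

## C Proof of Proposition 10

**Lemma 12 (Capped Weights).** Among the $w\in\Delta_n$ with $w\le\eta\epsilon$, the vector $w^\eta$ minimizes both $\|w-u\|_1$ and $\|w-u\|_2$. It is continuous in $\eta$. For $\eta'\ge\eta$,
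$$\|w^\eta-w^{\eta'}\|_2^2\le\|w^\eta-u\|_2^2-\|w^{\eta'}-u\|_2^2.\tag{1}$$

*Proof.* Let $w$ be feasible. Since $\lambda\ge1/n$,
$$\|w-u\|_1=2\sum_i(1/n-w_i)_+\ge2\sum_i(1/n-\eta\epsilon_i)_+=\|w^\eta-u\|_1.$$
Also $\langle w^\eta-u,w-w^\eta\rangle=\sum_i(\lambda-w_i^\eta)(w_i^\eta-w_i)\ge0$, which gives
$$\|w-u\|_2^2\ge\|w^\eta-u\|_2^2+\|w-w^\eta\|_2^2.$$
This proves the $\ell_2$ claim. Applied at $\eta'$ with $w=w^\eta$, it proves (1).

Finally, $\lambda(\eta)$ is nonincreasing, so $w_i^{\eta'}-w_i^\eta\le(\eta'-\eta)\epsilon_i$. Both vectors sum to one, so $\|w^{\eta'}-w^\eta\|_1\le2(\eta'-\eta)\|\epsilon\|_1$. ∎

It follows that $B_\Gamma(\eta)$ is continuous and nonincreasing in $\eta$. It vanishes for large $\eta$, and
$$\theta_K(\Gamma)=\min\{\eta\ge\eta_0:B_\Gamma(\eta)\le K\eta\}.\tag{2}$$
Since $\|w-u\|_2\le B_\Gamma(w)\le\sqrt n\|w-u\|_2$, we also have
$$\theta_K(\Gamma)\le\sqrt n\,\theta_K(\Gamma')\qquad\text{for all }\Gamma,\Gamma'.\tag{3}$$

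**Lemma 13 (Bias).** Let $X\sim P\in\mathcal P_\Gamma$. For $w\in\Delta_n$, we have $\mathbb E\langle w-u,X\rangle^2\lesssim B_\Gamma(w)^2$. Moreover, $b_j(x):=\max_{l\ge j}|f_l(x)-\mu(x)|$ satisfies $\mathbb E\,b_j(X)^2\lesssim B_\Gamma(\eta_j)^2$.

*Proof.* The $\ell_1$ bounds hold pointwise, using Lemma 12 for $b_j$. We prove the $\ell_2$ bounds.

Fix $x$, let $\sigma$ be a uniform permutation, and put $Y_i=x_{\sigma(i)}-\mu(x)$. These variables are negatively associated [18]. In particular, $\mathbb E\prod_ie^{a_iY_i}\le\prod_i\mathbb Ee^{a_iY_i}$ when the $a_i$ all have the same sign. Split a general vector $a$ into its positive and negative parts. The Cauchy–Schwarz inequality and Hoeffding's lemma then give
$$\mathbb Ee^{\langle a,Y\rangle}\le e^{\|a\|_2^2/4}.$$
Thus the process $w\mapsto\langle w-u,x_\sigma\rangle=\langle w,Y\rangle$ on $\Delta_n$ has sub-Gaussian increments in the Euclidean metric.

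We use Dudley's inequality in tail form [19, Theorem 8.1.6]. It says that, with probability at least $1-2e^{-z^2}$, the oscillation of such a process on a set $T$ is
$$\lesssim\int_0^\infty\sqrt{\log\mathcal N(T,\delta)}\,d\delta+z\operatorname{diam}T,$$
where $\mathcal N$ is the covering number.

Take $T=\{w^{\eta_l}:l\ge j\}$, a finite set containing $u$. Let $s=\|w^{\eta_j}-u\|_2$, which we may assume is positive. By (1), $\operatorname{diam}T\le s$. Grouping the points of $T$ by the value of $\|w-u\|_2^2$ and using (1) again gives $\mathcal N(T,\delta)\le1+s^2/\delta^2$. The integral is therefore $O(s)$. Hence $\mathbb E\exp(c\,b_j(x_\sigma)^2/s^2)\le2$ for a universal $c>0$.

By averaging over $x$, the same bound holds under any exchangeable $Q$. The Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ now gives
$$\mathbb E_Pb_j^2\le(\Gamma+\log2)s^2/c.$$
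For a single $w$, take $T=\{w,u\}$. ∎

*Proof of Proposition 10.* Fix $x$ and $j$, and write $Z=Z^{+1}\vee Z^{-1}$ and $b=b_j(x)$.

**The median.** At most one of the indices $\hat l,\hat l+q,\hat l+2q$ lies strictly between $j-q$ and $j$. Let $o$ be one of the others. If $o\ge j$, then $|f_o-\mu|\le b$.

If $o\le j-q$, choose $j=l_0>l_1>\dots>l_p=o$ with all steps in $[q,2q)$. For $i<p$ we have $\hat l+q\le l_i\le J$, so both tests at $l_i$ were run and neither fired. Since $N^\xi_{l_i}\ge0$,
$$|f_{l_i}-f_{l_{i+1}}|\le\eta_{l_i}(L_{l_i}+Z)\le\gamma^i\eta_j\big(\kappa^{-1}\log(1/\pi_j)+2qi+Z\big).$$
Sum over $i$ and use $\kappa(1-\gamma)\ge1-4\gamma$. In both cases,
$$|f_o-\mu|\le\frac{\eta_j\log(1/\pi_j)}{1-4\gamma}+C\eta_j(1+Z)+b.$$
Two of the three values obey this bound, so their median does too.

**The noise.** Let $W$ be the largest $\eta_l$, $q\le l\le J$, such that $N_l^\xi>L_l-1$ for some $\xi$. Put $W=0$ if there is none.

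Suppose that $\hat l\ge j+2q$ and $\eta_{\hat l}>2b$. Then a test at $\hat l$ fired although $D^\xi_{\hat l}\le2b/\eta_{\hat l}<1$, so $\eta_{\hat l}\le W$. In every case, therefore, $\eta_{\hat l}\le C\eta_j+2b+W$. Clipping does not increase the error, so
$$|\text{HPM-S}(x)-\mu(x)|\le\frac{\eta_j\log(1/\pi_j)}{1-4\gamma}+C(1+Z+|N|)\big(\eta_j+b_j(x)+W\big).\tag{4}$$

Next,
$$\mathbb P\{N_l^\xi>L_l-1\}\le e\cdot e^{-\kappa L_l}\le e\sum_i\pi_ie^{-\kappa|l-i|}.$$
We have $\kappa\ge5/8$ and $(1+\gamma)^2e^{-\kappa}<0.7$. Summing the geometric series gives
$$\mathbb P\{W>0\}\le20\sum_i\pi_i,\qquad \mathbb EW^2\lesssim\sum_i\pi_i\eta_i^2.$$

The variables $(Z,N)$, $W$ and $X$ are independent. For RMSE, take $L^2$ norms in (4) and apply Lemma 13. For PAC error, $W=0$ except with probability $\beta/2$. Markov's inequality, applied to the square of $(1+Z+|N|)(\eta_j+b_j(X))$, accounts for the other $\beta/2$. ∎

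## D Proof of Proposition 11

Let $X,X'$ be jointly distributed datasets. Let a set $S$ and an event $\mathcal G$ be determined by them, with $d(X,X')\le D$ on $\mathcal G$. Conditioning on the pair shows that any $\epsilon$-DP mechanism satisfies
$$\mathbb P\{M(X')\in S,\ \mathcal G\}\ge e^{-D}\,\mathbb P\{M(X)\in S,\ \mathcal G\}.\tag{5}$$

The next lemma turns the bias of the capped weights into a path of datasets. Along it, the mean moves by at least $\eta$ per unit of privacy distance, in expectation.

**Lemma 14 (Hard Path).** Let $\eta\ge\eta_0$, $s=\|w^\eta-u\|_2$ and $\zeta\in(0,1/2]$. Put $\ell=1/4$ if $\eta=\eta_0$, and $\ell=\zeta B_\Gamma(\eta)/4$ otherwise. There are jointly distributed binary datasets $(X^t)_{0\le t\le\ell}$ with the following properties, for $0\le t\le t+h\le\ell$.

1. $X^0$ is exchangeable. The law of each $X^t$ is within total variation $\zeta$ of a binary law in $\mathcal P_\Gamma$.
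2. $\mu(X^{t+h})-\mu(X^t)$ has mean $h$ and variance at most $h/n$.
3. $d(X^{t+h},X^t)$ has mean at most $h/\eta$ and variance at most $2h(1/n+s^2)/\eta^2$.

*Proof.* Assume $\ell>0$, and write $w=w^\eta$. If $\eta=\eta_0$, let $g=\mathbf 1$. Otherwise $w\ne u$, so $\lambda>1/n$, and we let
$$g_i=\frac{\lambda-w_i}{\lambda-1/n}.$$
In both cases $g\ge0$ and $\sum_ig_i=n$. Also $w_i=\eta\epsilon_i$ whenever $g_i>0$. With independent uniform $U_i\in[0,1]$, set
$$X_i^t=\mathbb I\{U_i\le1/2+tg_i\}.$$

We check that $tg_i\le1/4$, which is clear if $g=\mathbf 1$. Otherwise let $v=1-1/(n\lambda)$. Then $g_i\le1/v$ and $(w_i-1/n)_+\le vw_i$. Hence $\ell\le\|w-u\|_1/8\le v/4$, as needed.

*Property 1.* If $g=\mathbf 1$, every $X^t$ is i.i.d. Otherwise $s^2=\|w\|_2^2-1/n\le\lambda-1/n$, so $\|g-\mathbf 1\|_2=s/(\lambda-1/n)\le1/s$. Bounding KL by $\chi^2$ in each coordinate, and using $t\le1/4$, we get
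$$\mathrm{KL}\big(X^t\,\|\,\mathrm{Bern}(1/2+t)^{\otimes n}\big)\le\frac{16t^2}{3s^2}\le\frac{\zeta^2(1+\Gamma)}3.$$
For $\Gamma\ge1$ this is at most $\Gamma$. For $\Gamma<1$, Pinsker's inequality puts $X^t$ within $\zeta$ of the i.i.d. law.

*Properties 2 and 3.* Between times $t$ and $t+h$, the coordinates change from $0$ to $1$ independently, with probabilities $hg_i$. This gives property 2.

Since $\|w\|_2^2\ge1/n$, we have $\sum_iw_ig_i\le1$. This bounds the mean of $d$ by $h/\eta$. The variance of $d$ is at most $h\eta^{-2}\sum_iw_i^2g_i$. If $\lambda\le2/n$, this sum is at most $2/n$. If $\lambda>2/n$, then $g_i\le2$, and the sum is at most $2\|w\|_2^2=2(1/n+s^2)$. ∎

*Proof of Proposition 11.* For $H\ge1$ and $\zeta\in(0,1/2)$ to be chosen, let
$$K=8(H+1)/\zeta^2,\qquad A=5(H+1)K^2/\zeta^3.$$
Multiplying $\epsilon$ by a factor greater than one can only decrease $\mathcal R_\Gamma^*$. As the factor grows, $\theta_K(\Gamma)$ tends continuously to zero. We may therefore assume that $\eta:=\theta_K(\Gamma)$ lies in $[A/n,1/A]$.

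By (2), $s\le B_\Gamma(\eta)\le K\eta$, and $B_\Gamma(\eta)=K\eta$ unless $\eta=\eta_0$. In either case the path of Lemma 14 has length $\ell\ge\zeta K\eta/4$.

Fix $a\in[0,H]$ and let $h=(a+\zeta)\eta$, so that $2h\le\zeta\ell$. For $t\le\ell-h$, consider the event
$$\mu(X^{t+h})-\mu(X^t)>a\eta\quad\text{and}\quad d(X^{t+h},X^t)\le a+2\zeta.$$
By Chebyshev's inequality, it fails with probability at most
$$\frac{H+1}{\zeta^2}\Big(\frac3{n\eta}+2K^2\eta\Big)\le\zeta.$$

Let $M$ be $\epsilon$-DP. Put $E_t=M(X^t)-\mu(X^t)$ and $p_t=\mathbb P\{E_t\ge0\}$. For $t\in[h,\ell-h]$, apply (5) with $S=[\mu(X^t),\infty)$ and then with its complement. This gives
$$\mathbb P\{E_{t-h}>a\eta\}\ge e^{-a-2\zeta}(p_t-\zeta),\qquad \mathbb P\{E_{t+h}<-a\eta\}\ge e^{-a-2\zeta}(1-p_t-\zeta).$$
Adding the two bounds and integrating over $t$ yields
$$\frac1\ell\int_0^\ell\mathbb P\{|E_t|>a\eta\}\,dt\ge(1-\zeta)(1-2\zeta)e^{-a-2\zeta}\ge e^{-a}-5\zeta.$$

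Let $P$ be the uniform mixture of the laws in property 1. It does not depend on $a$, and it lies in $\mathcal P_\Gamma$ by joint convexity of KL. Under $P$,
$$\mathbb P\{|M(X)-\mu(X)|>a\eta\}\ge e^{-a}-6\zeta\qquad\text{for all }a\in[0,H].$$

For PAC error, take $a=(1-\gamma)\log(1/\beta)$ and $H\ge a$, and choose $\zeta$ so that $e^{-a}-6\zeta>\beta$. For RMSE, the mean-squared error is at least $\eta^2\int_0^H2a(e^{-a}-6\zeta)\,da$. This exceeds $2(1-\gamma)^2\eta^2$ if we take $H$ large and then $\zeta$ small. ∎

## E Proofs of Theorems 5 and 6

### Proof of Theorem 5

By Lemma 13 and Markov's inequality, HPM with weights $w$ satisfies
$$\mathcal R_\Gamma(\text{HPM})\lesssim1\wedge\big(B_\Gamma(w)+\|w/\epsilon\|_\infty\big).\tag{6}$$
This gives the upper bound. For the lower bound, use Proposition 11 with $\gamma=1/2$, together with $\theta_K\ge\theta_1/K$. If the hypothesis of that proposition fails, then $\theta_1(\Gamma)\wedge1\lesssim1/n$. ∎

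### Upper bounds in Theorem 6

Fix $\gamma\le1/8$, and take $K$ and $A$ from Proposition 11. The price is at most $n$, so we may assume $n\ge A^2$.

If $\theta_K(\Gamma)>1/A$, then $\mathcal R_\Gamma^*\ge1/C$, and every mechanism has ratio at most $C$ at level $\Gamma$. Remove these levels from $G$, and assume that some remain.

For $\Gamma\in G$, let $j(\Gamma)$ be the least $j$ with $\eta_j\ge\theta_K(\Gamma)\vee A/n$. Then
$$\eta_{j(\Gamma)}\le(1+\gamma)\big(\theta_K(\Gamma)\vee A/n\big),\qquad B_\Gamma(\eta_{j(\Gamma)})\le K\eta_{j(\Gamma)}.$$
Let $T=j(G)$ and $j_0=\min T$. The scales indexed by $T$ lie in $[1/n,2]$, so $|T|\le m\wedge C\log n$. By (3), any two of them have ratio at most $(1+\gamma)\sqrt n$.

Choose $\pi$ supported on $T$ as follows.

| Metric | $\pi_{j_0}$ | $\pi_j$ for $j\in T\setminus\{j_0\}$ | Bound $L$ on $\log(1/\pi_j)$ |
|---|---|---|---|
| RMSE | $1$ | $(\eta_{j_0}/\eta_j)^{2+\gamma}$ | $(1+\gamma/2)\log n+C$ |
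| PAC | $\beta/80$ | $\beta/(80\lvert T\rvert)$ | $\log(m\wedge\log n)+C$ |

Proposition 10 applies, with $\Lambda\le C\eta_{j_0}$. We use it at $j=j(\Gamma)$.

If $\theta_K(\Gamma)<A/n$, then $j(\Gamma)=j_0$ and the error is at most $C/n$. Otherwise Proposition 11 gives $\eta_{j(\Gamma)}\le(1+\gamma)\mathcal R^*_\Gamma/((1-\gamma)c_*)$. Therefore
$$\Pi_n(m)\le\frac{1+\gamma}{(1-\gamma)(1-4\gamma)}\cdot\frac L{c_*}+C.$$
Since $\gamma$ can be arbitrarily small, all the upper bounds follow. ∎

### Lower bound in Theorem 6(A)

Let $\eta=1/(4\log n)$. Let $\lfloor n/2\rfloor$ users demand $1/(n\eta)$, and let the rest demand $1$. Uniform weights give $\mathcal R_\infty^*\le\sqrt2\,\eta$. Dropping the first group gives $\mathcal R_0^*\lesssim n^{-1/2}$ by (6).

Suppose that $M$ has ratio at most $\log n$ at level $0$, since otherwise we are done. The all-zero dataset is exchangeable, so Markov's inequality gives
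$$\mathbb P\{M(\mathbf 0)>\eta\}\lesssim\frac{\log^4n}n.$$
Let $D=\log n-5\log\log n$. Let $x$ equal $1$ on $\lfloor n\eta D\rfloor\le n/4$ users of the first group, and $0$ elsewhere. Then $d(x,\mathbf 0)\le D$, so $\mathbb P\{M(x)>\eta\}\lesssim1/\log n$.

But $\mu(x)=1/4-o(1)$. Hence $\mathcal R_\infty(M)\ge1/4-o(1)$, and the ratio at level $\infty$ is at least $(1-o(1))\log n/\sqrt2$. ∎

### Lower bound in Theorem 6(B)

Fix $\gamma\in(0,1/2)$, and set
$$R=\lceil\log n\rceil,\qquad m'=m\wedge\Big\lfloor\frac{\log n}{20\log R}\Big\rfloor,\qquad D=(1-\gamma)\log m'.$$
As $m\wedge n\to\infty$, we have $m'\to\infty$ and $\log m'\sim\log(m\wedge\log n)$.

For $j=1,\dots,m'$, let
$$n_j=R^{12m'-4j},\qquad t_j=R^{6m'+j},\qquad\Gamma_j=4t_j^2/n_j.$$
Group $j$ has $n_j$ users, each demanding $D/t_j$. All other users demand $1$. For large $n$, we have $t_j\le n_j/2$ and $\sum_jn_j\le n^{3/5}\le n/2$. Take $G=\{\Gamma_1,\dots,\Gamma_{m'}\}$.

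**A server that knows the level.** At level $\Gamma_j$, drop the groups after $j$ and weight all other users equally. At most $2n_j/R^4$ users are dropped, so $\|w-u\|_2^2\le4n_j/(R^4n^2)$. Since $\Gamma_j\ge1$ and $D\le\log\log n$,
$$B_{\Gamma_j}(w)\lesssim\frac{t_j}{nR^2}=o\Big(\frac{t_j}{nD}\Big),\qquad\Big\|\frac w\epsilon\Big\|_\infty=(1+o(1))\frac{t_j}{nD}.$$
By Lemma 13 and Markov's inequality, the bias is negligible next to the Laplace noise. Uniformly in $j$,
$$\mathcal R^*_{\Gamma_j}+\frac1n\le(1+o(1))\frac{t_j\log(1/\beta)}{nD}.\tag{7}$$

**A server that does not.** Suppose that $\mathcal R_{\Gamma_j}(M)\le(1-2\gamma)t_j/n$ for every $j$.

Let $X^0_i=\mathbb I\{U_i\le1/2\}$ with independent uniform $U_i$. Obtain $X^j$ by raising the threshold to $1/2+t_j/n_j$ in group $j$. Then $\mathrm{KL}(X^j\|X^0)\le\Gamma_j$, so the law of $X^j$ lies in $\mathcal P_{\Gamma_j}$.

The number of changed entries is binomial with mean $t_j$. It lies within $\gamma t_j$ of its mean with probability $1-o(1)$, uniformly in $j$. On this event, $d(X^j,X^0)\le(1+\gamma)D$. If $M$ also meets its error bound on $X^j$, then
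$$M(X^j)-\mu(X^0)\in I_j:=[\gamma t_j/n,\ 2t_j/n].$$
By (5),
$$\mathbb P\{M(X^0)-\mu(X^0)\in I_j\}\ge(m')^{-(1-\gamma^2)}(1-\beta-o(1)).$$
The $m'$ intervals are disjoint once $R>2/\gamma$. Their total probability is then at least $(m')^{\gamma^2}(1-\beta-o(1))$, which exceeds one for large $m'$. This is a contradiction.

Hence $\mathcal R_{\Gamma_j}(M)>(1-2\gamma)t_j/n$ for some $j$. By (7), the price is at least $(1-2\gamma-o(1))D/\log(1/\beta)$. Let $\gamma\to0$. ∎

## F Proof of Theorem 7

**Upper bound.** Use the weights $w^\eta$ with $\eta=n^{1/4}\theta_1(0)$. Note that $\eta\le n^{1/4}\theta_1(\Gamma)$ for every $\Gamma$. If $\theta_1(\Gamma)\le\eta$, then $B_\Gamma(\eta)\le\eta$. Otherwise
$$B_\Gamma(\eta)\le\sqrt n\,B_0(\eta)\le\sqrt n\,\theta_1(0)=n^{1/4}\eta\le n^{1/4}\theta_1(\Gamma).$$
Now apply (6) and Theorem 5.

**Lower bound.** Let $\lfloor n/2\rfloor$ users demand $n^{-3/4}$ and the rest demand $1$. By (6), $\mathcal R_0^*\lesssim n^{-1/2}$ and $\mathcal R_\infty^*\lesssim n^{-1/4}$.

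If $\|w/\epsilon\|_\infty\ge n^{-1/4}/2$, the constant dataset $\mathbf 1/2$ shows that $\mathcal R_0(\text{HPM})\gtrsim n^{-1/4}$.

Otherwise the first group has total weight at most $1/4$. Its indicator vector has mean at least $1/3$, and the noise scale tends to zero. Hence $\mathcal R_\infty(\text{HPM})\gtrsim1$. In both cases the ratio is $\gtrsim n^{1/4}$. ∎

## G Proof of Theorem 8

We read $\pi$ off the errors that $M$ makes on uncorrelated data.

Let $\alpha(\Gamma)=\mathcal R_\Gamma(M)+1/n$. Put $\zeta=3/16$ for RMSE and $\zeta=(1-\beta)/4$ for PAC error. Under any law in $\mathcal P_\Gamma$, the error of $M$ is at most $2\alpha(\Gamma)$ with probability at least $4\zeta$. By Theorem 5, there is a constant $S\ge8\vee4/\zeta$ such that $\theta_1(\Gamma)\wedge1\le S\alpha(\Gamma)$ for all $\Gamma$.

**Grouping the levels.** For integers $\nu\ge0$, let
$$t_\nu=S2^\nu/n,\qquad G_\nu=\{\Gamma:t_\nu/2<S\alpha(\Gamma)\le t_\nu\}.$$
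If $t_\nu>1/4$, then $\alpha\gtrsim1$ on $G_\nu$, and the claim holds there for any $\pi$. We consider only the $\nu$ with $t_\nu\le1/4$ and $G_\nu\ne\emptyset$. If there are none, any $\pi$ works.

The function $B_\Gamma$ depends on $\Gamma$ only through $\Gamma\wedge n$. We can therefore pick $\Gamma_\nu\in G_\nu$ with $B_\Gamma\le2B_{\Gamma_\nu}$ for all $\Gamma\in G_\nu$. Let $\rho_\nu$ be the least $\eta\ge\eta_0$ with $B_{\Gamma_\nu}(\eta)\le4t_\nu/\zeta$. Since $\theta_1(\Gamma_\nu)\le t_\nu$, equation (2) gives $\rho_\nu\le t_\nu$.

**False alarms of $M$.** Apply Lemma 14 with $\eta=\rho_\nu$ and $\Gamma=\Gamma_\nu$. Either $\rho_\nu=\eta_0$ or $B_{\Gamma_\nu}(\rho_\nu)=4t_\nu/\zeta$, so the path has length at least $t:=t_\nu$. Consider the three events
$$|M(X^t)-\mu(X^t)|\le\frac t4,\qquad|\mu(X^t)-\mu(X^0)-t|\le\frac t2,\qquad d(X^t,X^0)\le\frac t{\zeta\rho_\nu}.$$
The first has probability at least $3\zeta$. The other two each fail with probability at most $\zeta$, by the inequalities of Chebyshev and Markov. By (5),
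$$p_\nu:=\mathbb P\{M(X^0)-\mu(X^0)\in[t_\nu/4,\ 2t_\nu]\}\ge\zeta\exp\big(-t_\nu/(\zeta\rho_\nu)\big).\tag{8}$$
For every $\nu$, the dataset $X^0$ is uniform on $\{0,1\}^n$. Each real number lies in at most four of the intervals in (8). Hence $\sum_\nu p_\nu\le4$. For RMSE we also get $\sum_\nu p_\nu t_\nu^2\le64\,\mathcal R_0(M)^2$.

**Choice of $\pi$.** Let $j_\nu$ be the least $j$ with $\eta_j\ge\rho_\nu$, so that $\eta_{j_\nu}\le2\rho_\nu\le2t_\nu$. Set
$$\pi_j=c\max\{p_\nu:j_\nu=j\},$$
with $\pi_j=0$ if there is no such $\nu$. Here $c=1$ for RMSE and $c=\beta/160$ for PAC error.

Proposition 10 applies, with $\Lambda\lesssim\mathcal R_0(M)\le\mathcal R_\Gamma(M)$. For $\Gamma\in G_\nu$, inequality (8) gives $\eta_{j_\nu}\log(1/\pi_{j_\nu})\lesssim t_\nu$. We also have $B_\Gamma(\eta_{j_\nu})\le8t_\nu/\zeta$. Every term in Proposition 10 is therefore $\lesssim\alpha(\Gamma)$. ∎

## H Proof of Corollary 9

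Run a mean mechanism with demands $\epsilon/2$ independently on the indicator vector of each bin. For PAC error, use failure probability $\beta/k$. Changing one user changes at most two of these vectors, so the result is $\epsilon$-DP.

If the dataset has level $\Gamma$, each indicator vector has a law in $\mathcal P_\Gamma$, by data processing. The $\ell_\infty$ error is at most $\sqrt k$ times the error of the mean mechanism for RMSE, and at most that error in the PAC case. Halving the demands at most doubles $\theta_1$.

Conversely, a frequency mechanism restricted to two bins estimates the mean of binary data. The lower bounds in Theorems 5 and 6 use only binary data. Hence Theorem 5 holds for frequency estimation, with constants depending on $k$ and $\beta$. The two reductions then transfer both bounds of Theorem 6. ∎
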